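# HOW FAR IS A MULTIRESOLUTION FROM BEING ORTHOGONAL: SHARP BOUNDS FOR OBLIQUE SCALING TRANSFORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mallat's multiresolution model takes the approximation operators to be orthogonal projections, on the ground that the inner product can be changed. We determine the price of this change. Consider nested oblique projections of norm at most $K$ which obey the other principles of the model, with $r$ samples per unit length, and put $\Lambda=K+\sqrt{K^2-1}$. With no decay or smoothness assumption, we prove that the norm of a signal and the $\ell^2$ norm of its detail signals differ by a factor at most $2\Lambda^{2r}$. Examples with Schwartz scaling functions show that, for every $K$ and $r$, only the factor 2 could be improved. One equivalent inner product therefore makes all the projections orthogonal. Its least distortion lies, in the worst case, between $\Lambda^{2r}$ and $32K\Lambda^{2r}$, and is of order exactly $K^2$ when $r=1$. If the sampling rate is bounded only on average, no such inner product need exist.

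## 1. Introduction

A device which measures a signal and a device which displays it seldom have the same impulse response. The approximation that they produce together is then an oblique projection. In the report where he introduced the wavelet representation, Mallat [16, section 2.1] sets this case aside with a parenthetical remark that a suitable inner product makes the projection orthogonal. For one projection this is elementary. A multiresolution, however, contains infinitely many, and the same inner product must serve for all. It must also be equivalent to the usual one if it is to say anything about reconstruction errors.

The later theory of biorthogonal wavelets obtains such an inner product from additional hypotheses: decay of Fourier transforms [7], finite filters [6], or Jackson and Bernstein inequalities [10]. The resulting constants depend on this regularity. In this paper we show that no regularity is needed, and that two numbers control the whole decomposition: the norm of the projection and the number of samples per unit length. The dependence on the second is exponential, and we construct examples which show that this cannot be avoided.

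We first describe the model, then state the bounds and the examples. We then extend them to images and compare them with earlier work. Complete proofs are given in the appendices.

## 2. Oblique scaling transform

### 2.1. Characterization and modeling

Signals belong to the complex space $L^2(\mathbf R)$. We write $\hat f(\xi)=\int f(x)e^{-2\pi ix\xi}dx$ and $Df(x)=\sqrt2f(2x)$. An *oblique scaling transform of multiplicity $r$* is a sequence $(P_j)_{j\in\mathbf Z}$ with the following properties. For $r=1$ they are the six principles of [16], without orthogonality.

- Each $P_j$ is a bounded linear projection. Its range is called $V_j$.
- A coarse approximation can be computed from a finer one, and is left unchanged by the finer projection:
$$P_jP_{j+1}=P_{j+1}P_j=P_j.\tag{1}$$
- All resolutions are treated alike:
$$P_{j+1}=DP_jD^{-1}.\tag{2}$$
- There are $r$ samples per unit length:
$$V_0\text{ has a Riesz basis }(\phi^i(x-k))_{1\le i\le r,\ k\in\mathbf Z}.\tag{3}$$
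- The sampling grid has no preferred origin:
$$P_0\text{ commutes with integer translations.}\tag{4}$$
- For every signal $f$,
$$P_jf\to f\ \ (j\to+\infty),\qquad P_jf\to0\ \ (j\to-\infty).\tag{5}$$

Let $\tilde V_j$ be the range of $P_j^*$. Then $P_j$ projects on $V_j$ along $\tilde V_j^\perp$, and (1) says that both sequences of spaces increase. Every pair of biorthogonal multiresolution analyses gives such a transform.

Let $E_j,\tilde E_j$ be the orthogonal projections on $V_j,\tilde V_j$, and put
$$\Delta_j=E_{j+1}-E_j,\qquad\tilde\Delta_j=\tilde E_{j+1}-\tilde E_j.$$
We will often use the relations
$$E_jP_j=P_j=P_j\tilde E_j,\qquad P_jE_j=E_j,\qquad\tilde E_jP_j=\tilde E_j\tag{6}$$
and their adjoints. The operators $P_j^*$ also form an oblique scaling transform of multiplicity $r$. Property (5) holds for them because $\bigcup\tilde V_j$ is dense, $\bigcap V_j=\{0\}$, and $P_j^*=P_j^*E_j$.

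Throughout, $K\ge\|P_0\|$ and
$$\Lambda=K+\sqrt{K^2-1}.$$

### 2.2. Frequency classes

A *class of level $j$* is a set of frequencies $I=\xi+2^j\mathbf Z$. It is the union of two classes of level $j+1$, its *children*. The energy $\|f\|^2$ is the integral of $\|\hat f|_I\|^2_{\ell^2(I)}$ over $\xi\in[0,2^j)$.

A bounded operator which commutes with translations by $2^{-j}\mathbf Z$ acts separately on each $\ell^2(I)$, and its norm is the essential supremum of the norms of these actions [2]. This applies to $P_j,E_j,\tilde E_j$ and to the same operators of level $j+1$. On almost every class, $P_j$ has rank $r$. We call its range $V(I)$ and the range of its adjoint $\tilde V(I)$.

The singular value decomposition gives orthonormal bases $(u_i)$ of $V(I)$ and $(v_i)$ of $\tilde V(I)$ with $\langle u_i,v_k\rangle=c_i\delta_{ik}$ and $0<c_i\le1$. On this class $P_j=\sum c_i^{-1}\langle\cdot,v_i\rangle u_i$, which has norm $\max c_i^{-1}$. Hence the cosines $c_i$ are at least $1/K$, and
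$$c_i=\frac{2w_i}{1+w_i^2}\qquad\text{with}\qquad\Lambda^{-1}\le w_i\le1.\tag{7}$$

## 3. The detail signals

### 3.1. Energy of the details

Put $Q_j=P_{j+1}-P_j$. The detail signal of $f$ is $Q_jf$, and it lies in $O_j=V_{j+1}\cap\tilde V_j^\perp$. The $Q_j$ are projections with $Q_jQ_k=0$ for $j\ne k$. In the orthogonal case the energies of the details add up to $\|f\|^2$. The following theorem says what remains of this identity.

**Theorem 1**

*For every oblique scaling transform of multiplicity $r$ with $\|P_0\|\le K$, and every $f\in L^2(\mathbf R)$,*
$$\frac{\|f\|}{2\Lambda^{2r}}\ \le\ \Big(\sum_j\|Q_jf\|^2\Big)^{1/2}\le\ 2\Lambda^{2r}\|f\|.$$

Appendix 1 gives the proof. We embed the details in a family depending on a parameter $t$, for which the estimate holds with constant 1 when $t>1$. On each class the family has at most $r$ poles. Continuing it to $t=0$ costs a factor $\Lambda^2$ for each pole.

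### 3.2. Choice of the inner product

An inner product $[\cdot,\cdot]$ is *adapted* if it is equivalent to the usual one and makes every $P_j$ orthogonal. Its *distortion* is the ratio between the supremum and the infimum of $[f,f]^{1/2}/\|f\|$.

By theorem 1, $\sum_j\langle Q_jf,Q_jg\rangle$ is adapted and has distortion at most $4\Lambda^{4r}$. A better choice nearly halves the exponent, and also restores the wavelet basis of [16, theorem 3].

**Theorem 2**

*Under the hypotheses of theorem 1 there is an adapted inner product of distortion at most*
$$M=32K\Lambda^{2r},\qquad\text{and at most}\quad M=1300K^2\quad\text{if }r=1.$$
*There are moreover wavelets $\psi^1,\dots,\psi^r\in O_0$ such that the functions $2^{j/2}\psi^i(2^jx-k)$ form an orthonormal basis for this inner product.*

Appendix 2 proves the general bound and appendix 3 the bound for $r=1$.

### 3.3. Limits of these estimates

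One might expect smooth and well localized scaling functions to behave better. In terms of $K$ and $r$ they do not.

**Theorem 3**

*Let $r\ge1$, $K>1$ and $\varepsilon>0$. There is an oblique scaling transform of multiplicity $r$ with $\|P_0\|\le K$, whose scaling functions and dual scaling functions have Fourier transforms in $C_c^\infty$, such that:*

*(a) the ratio $(\sum_j\|Q_jf\|^2)^{1/2}/\|f\|$ exceeds $\Lambda^{2r}-\varepsilon$ for one signal, and is below $\Lambda^{-2r}+\varepsilon$ for another;*

*(b) every adapted inner product has distortion greater than $\Lambda^{2r}-\varepsilon$.*

The construction is in appendix 4. Both inequalities of theorem 1 are thus optimal within a factor 2. For fixed $K$, the $r$-th root of the worst distortion tends exactly to $\Lambda^2$. For $r=1$ the worst distortion lies between $K^2$ and $1300K^2$, whereas a single projection can be made orthogonal with distortion of order $K$.

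Mallat's remark therefore depends on his sampling principle. It is not enough to satisfy that principle on average.

**Theorem 4**

*Let $K>1$ and $\varepsilon>0$. There are projections of norm at most $K$ satisfying (1), (2), (4) and (5), for which all functions of $V_0+\tilde V_0$ have their spectrum in one set of measure less than $1+\varepsilon$, and for which no adapted inner product exists.*

Appendix 5 gives the proof.

## 4. Extension to several dimensions

Let signals belong to $L^2(\mathbf R^d)$, and let the dilation be an expanding integer matrix $A$. The classes are now $\xi+(A^T)^j\mathbf Z^d$, and each has $|\det A|$ children. The estimates in appendices 1 to 3 do not use the number of children. Theorems 1 and 2 therefore hold with the same constants, the number of wavelets being $(|\det A|-1)r$. The transform need not be separable.

For $A=2\,\mathrm{Id}$, theorem 3 also holds in every dimension. We take the tensor product of the example with an orthogonal Meyer transform in the other variables. We then multiply the test signals of appendix 4, which have levels $j\ge0$, by a fixed function of the Meyer space $V_0$.

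## 5. Applications and comparison with earlier work

Suppose that coding introduces an error $e_j\in O_j$ in each channel. Theorem 1 bounds the reconstruction error by $2\Lambda^{2r}(\sum\|e_j\|^2)^{1/2}$, whatever the number of levels and the length of the filters. It also shows that any Riesz basis of translates of $O_0$ generates, by dilation, a Riesz basis of $L^2$. Stability across scales thus needs no separate verification once (1) to (5) are known.

Cohen, Daubechies and Feauveau [7] proved this stability under a decay condition on $\hat\phi$ and its dual. Cohen and Daubechies [6] gave a criterion for finite filters, and Dahmen [10] a general one based on Jackson and Bernstein estimates. Aldroubi, Abry and Unser [1] constructed biorthogonal wavelets from any two non-perpendicular multiresolutions. The papers [3, 14] go in the opposite direction, from Riesz wavelets to multiresolutions. We know of no earlier published bound depending only on $K$ and $r$, or of a lower bound growing exponentially with $r$.

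For $r=1$, the frequency classes turn $P_j$ into a conditional expectation for a complex measure. Such martingales appear in the work of Coifman, Jones and Semmes [8]. Qualitative inequalities close to the scalar case of theorem 1 are due to Choulli, Krawczyk and Stricker [5].

For a positive measure, $K^2$ is an $A_2$ characteristic, and the quadratic bound is that of Thiele, Treil and Volberg [19] and Lacey [15]. Appendix 3 extends Lacey's stopping argument to complex measures. For dyadic matrix weights, the power of the characteristic in the square function estimate does not depend on the size of the matrices [13]. Theorem 3 shows that multiresolutions behave differently.

The idea of estimating a resolvent for safe values of a parameter, and then using its rational dependence, comes from Nazarov, Pisier, Treil and Volberg [17] and from Culiuc and Treil [9]. The widely separated poles of appendix 4 are a familiar extremal device in model reduction [11].

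## 6. Conclusion

The orthogonality assumed in Mallat's model can always be obtained by one equivalent change of inner product. In the worst case each additional sample per unit length multiplies the stability constant by $(K+\sqrt{K^2-1})^2$. We have determined the constants for the energy of the details within a factor 2, and the best distortion for $r=1$ within an absolute constant. For $r\ge2$ we do not know whether the extra factor $K$ in theorem 2 is necessary.

## Appendices

Appendices 1 to 3 prove the upper bounds, and appendices 4 and 5 build the examples. The unit circle carries its normalized measure. The index $j$ is dropped when we work on a single class.

### Appendix 1

**Proof of theorem 1**

*Estimate for $t>1$.* Write $E_j^\perp=1-E_j$ and $\tilde E_j^\perp=1-\tilde E_j$. Fix $f$ and put
$$h_j(t)=(t-E_j^\perp\tilde E_j^\perp E_j^\perp)^{-1}E_j^\perp f\in V_j^\perp,\qquad q_j(h)=t\|h\|^2-\|\tilde E_j^\perp h\|^2.$$
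The number $\Phi_j=\langle h_j,f\rangle$ lies in $[0,\|f\|^2/(t-1)]$. Completing the square gives
$$2\,\mathrm{Re}\langle h,f\rangle-q_j(h)=\Phi_j-q_j(h-h_j)\qquad(h\in V_j^\perp).$$
Take $h=h_{j+1}$. Since $q_j\le q_{j+1}$, the left side is at least $\Phi_{j+1}$. As $\Delta_jh_{j+1}=0$, we obtain
$$\Phi_j-\Phi_{j+1}\ge(t-1)\|h_j-h_{j+1}\|^2\ge(t-1)\|\Delta_jh_j\|^2.$$
The functions $b_j(t)=(t-1)\Delta_jh_j(t)$ therefore satisfy
$$\sum_j\|b_j(t)\|^2\le\|f\|^2\qquad(t>1).\tag{8}$$

*Continuation to $t=0$.* Fix a class $I$ of level $j$. The space $V(I)^\perp$ is the orthogonal sum of $(V(I)+\tilde V(I))^\perp$ and of the lines spanned by $v_i-c_iu_i$ with $c_i<1$. On these, $E^\perp\tilde E^\perp E^\perp$ equals $1$ and $c_i^2$ respectively. So on this class $b_j$ is rational in $t$, bounded at infinity, and has at most simple poles, at the points $c_i^2<1$.

Substitute $t=4w^2/(1+w^2)^2$. Apart from four points, the unit circle is mapped into $(1,\infty)$. By (7), the poles in the closed disc are simple and lie among the points $\pm w_i$ with $w_i<1$.

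Multiply by the Blaschke product vanishing at these points. It has at most $2r$ zeros, so its modulus at $0$ is at least $\Lambda^{-2r}$. The mean value inequality now bounds the squared norm of $b_j(0)$ on $I$ by $\Lambda^{4r}$ times its mean over the circle. We integrate over the classes, sum over $j$, and use (8):
$$\sum_j\|b_j(0)\|^2\le\Lambda^{4r}\|f\|^2.\tag{9}$$

*Return to the details.* Put $e_j=(1-P_j)f$ and $k_j=(1-P_j^*)e_j\in V_j^\perp$. By (6), $\tilde E_j^\perp k_j=e_j$ and $E_j^\perp e_j=E_j^\perp f$. Hence $h_j(0)=-k_j$ and $b_j(0)=\Delta_jk_j$.

Since $P_jQ_j=0$ and $Q_jf\in V_{j+1}$,
$$\langle Q_jf,e_j\rangle=\langle Q_jf,k_j\rangle=\langle Q_jf,b_j(0)\rangle.$$
From $e_{j+1}=e_j-Q_jf$ we then get
$$\|e_j\|^2-\|e_{j+1}\|^2=\|b_j(0)\|^2-\|b_j(0)-Q_jf\|^2.$$
By (5), the left sides add up to $\|f\|^2$. With (9) this gives
$$\sum_j\|b_j(0)-Q_jf\|^2\le(\Lambda^{4r}-1)\|f\|^2.$$
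The triangle inequality proves the upper bound, with the constant $\Lambda^{2r}+\sqrt{\Lambda^{4r}-1}\le2\Lambda^{2r}$.

The same bound holds for the adjoint transform. The lower bound follows from $\|f\|^2=\sum_j\langle Q_jf,Q_j^*f\rangle$ and the Cauchy–Schwarz inequality. ∎

### Appendix 2

**Proof of theorem 2**

*Reduction to a bilinear estimate.* Let $f,g\in L^2(\mathbf R;\mathbf C^n)$. Let $\alpha_j$ be Fourier multipliers whose symbols are $2^j$-periodic $n\times n$ matrices of norm at most 1. We will prove, for all $n$ and all finite sums,
$$\Big|\sum_j\langle\alpha_jQ_jf,g\rangle\Big|\le M\|f\|\,\|g\|.\tag{10}$$

Assume (10). The bounded sequences $\alpha=(\alpha_j)$ with $\alpha_j\in L^\infty(\mathbf R/2^j\mathbf Z)$ form a unital $C^*$-algebra. The series $\pi(\alpha)=\sum\alpha_jQ_j$ converges strongly by theorem 1. Since $\alpha_j$ commutes with $Q_j$, the map $\pi$ is a unital homomorphism. Estimate (10) says that its completely bounded norm is at most $M$.

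Haagerup's similarity theorem [12; 18, chapter 9] states that for such a homomorphism there is an invertible $S$, with $\|S\|\|S^{-1}\|\le M$, such that $S\pi S^{-1}$ is a $*$-representation. Hence the set of operators $A$ satisfying
$$1\le A\le M^2,\qquad A\pi(\alpha)=\pi(\bar\alpha)^*A\quad\text{for all }\alpha$$
is not empty. It is convex, compact in the weak operator topology, and invariant under $A\mapsto D^*AD$. The Markov–Kakutani theorem gives a fixed point $A$.

Put $[f,g]=\langle Af,g\rangle$. For this inner product the $P_j$ are orthogonal, $D$ is unitary, and the integer translations are unitary on $O_0$. The restriction of the inner product to $O_0$ therefore decomposes over the classes of level 0. On each of them $O_0$ has dimension $2r-r=r$. A measurable Gram–Schmidt process gives $r$ wavelets whose translates are an orthonormal basis of $O_0$, and dilation gives the full basis.

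It remains to prove (10). We do so here with $M=32K\Lambda^{2r}$.

*A resolvent estimate.* Put $Z_j=E_j+\tilde E_j-1$, so that $-1\le Z_j\le1$. Relations (6) give the known identity [4]
$$Z_j^{-1}=P_j+P_j^*-1.$$
They also give
$$Q_j=(1-P_j)P_{j+1}(1-P_j)=Z_j^{-1}\Delta_j\,P_{j+1}\,\tilde\Delta_jZ_j^{-1}.\tag{11}$$

Let $\delta=Z_{j+1}-Z_j=\Delta_j+\tilde\Delta_j$, and let $s>1$. Put $T=s\mp Z_j$ and $B=T^{-1/2}\delta T^{-1/2}$, so that $0\le B\le2/(s-1)$. Then
$$\pm\big((T\mp\delta)^{-1}-T^{-1}\big)=T^{-1/2}B(1\mp B)^{-1}T^{-1/2}\ \ge\ \frac{s-1}{s+1}\,T^{-1}\delta T^{-1}.$$
The left sides telescope in $j$, and their sum is at most $\frac1{s-1}-\frac1{s+1}$. Thus for every real $s$ with $|s|>1$,
$$\sum_j\Big(\|\Delta_j(s-Z_j)^{-1}f\|^2+\|\tilde\Delta_j(s-Z_j)^{-1}f\|^2\Big)\le\frac{2\|f\|^2}{(|s|-1)^2}.$$

Define the pair of functions
$$a_j[f](w)=(1-w^2)^2\,(\Delta_j,\tilde\Delta_j)\big(2w-(1+w^2)Z_j\big)^{-1}f.$$
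For $w=e^{i\theta}$ with $w^4\ne1$, take $s=1/\cos\theta$. We obtain
$$\sum_j\|a_j[f](w)\|^2\le8(1+|\cos\theta|)^2\|f\|^2\le32\|f\|^2.\tag{12}$$

*The two components share the poles.* Fix a class $I$, take $f$ scalar, and put $X=\ell^2(I)\oplus\ell^2(I)$. For $c_i<1$, the vectors $u_i\pm v_i$ are eigenvectors of $Z$ with eigenvalues $\pm c_i$. The rest of the spectrum of $Z$ lies in $\{1,-1\}$ and contributes a polynomial to $a[f]$.

Since $\Delta u_i=\tilde\Delta v_i=0$, the operator $(\Delta,\tilde\Delta)$ maps $u_i\pm v_i$ to $y_i^\pm=(\pm\Delta v_i,\tilde\Delta u_i)$. Hence $a[f]$ belongs to $H^2(X)\oplus\mathcal K$, where
$$\mathcal K=\mathrm{span}\Big\{\frac{y_i^+}{w-w_i},\ \frac{y_i^-}{w+w_i}\ :\ c_i<1\Big\}.$$
Here $H^2(X)$ is the Hardy space, and the sum is orthogonal in $L^2$ of the circle.

For $k\in\mathcal K$ put $\Gamma k=\lim_{w\to\infty}wk(w)$ and $Rk=wk-\Gamma k$. The operator $R$ maps $\mathcal K$ to itself, with eigenvalues among the $\pm w_i$. As $\dim\mathcal K\le2r$, we have $|\det R|\ge\Lambda^{-2r}$. Moreover
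$$R^*R+\Gamma^*\Gamma=1,\qquad k(0)=-\Gamma R^{-1}k.$$
Let $L:H^2(X)\oplus\mathcal K\to X$ be evaluation at 0. Then $LL^*=1+\Gamma R^{-1}(\Gamma R^{-1})^*$ is the identity plus a positive operator of finite rank, and
$$\det LL^*=\det\big(1+(R^{-1})^*\Gamma^*\Gamma R^{-1}\big)=|\det R|^{-2}\le\Lambda^{4r}.$$

Let $\sigma(x_1,x_2)=(-x_1,x_2)$. The unitary map $a(w)\mapsto\sigma a(-w)$ preserves $H^2(X)\oplus\mathcal K$, so $LL^*$ commutes with $\sigma$. It therefore has two diagonal blocks $B_1,B_2\ge1$, and $\|B_1\|\|B_2\|\le\det LL^*\le\Lambda^{4r}$.

Now $a[f](0)=-(\Delta Z^{-1}f,\tilde\Delta Z^{-1}f)$. On the class $I$ this yields
$$\|\Delta Z^{-1}g\|^2\le\|B_1\|\,\|a[g]\|_{L^2}^2,\qquad\|\tilde\Delta Z^{-1}f\|^2\le\|B_2\|\,\|a[f]\|_{L^2}^2.$$
These inequalities extend to $\mathbf C^n$-valued signals by summing over components. By (11), the class contributes at most $K\Lambda^{2r}\|a[f]\|_{L^2}\|a[g]\|_{L^2}$ to (10). We integrate over the classes and sum over $j$. The Cauchy–Schwarz inequality and (12) then prove (10). ∎

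### Appendix 3

**Proof of theorem 2 for $r=1$**

We prove (10) with $M=1300K^2$. It suffices to work on one class of the lowest level involved. Its descendants, down to the highest level involved, form a finite tree whose leaves we call $\ell$.

*Martingale form.* Let $\phi_I,\tilde\phi_I$ span $V(I),\tilde V(I)$. Each is a linear combination of the corresponding vectors of the children. The projections depend continuously on the finitely many coefficients, so we may assume that none vanishes. After rescaling, $\phi_I$ and $\tilde\phi_I$ are then the restrictions to $I$ of two fixed vectors.

The set functions
$$\rho(I)=\|\phi_I\|^2,\qquad\tilde\rho(I)=\|\tilde\phi_I\|^2,\qquad\nu(I)=\langle\phi_I,\tilde\phi_I\rangle$$
are additive. With $\mu=|\nu|$ they satisfy $\mu^2\le\rho\tilde\rho\le K^2\mu^2$.

On the class $I$, the projection of $f$ is $F_I\phi_I$ and the adjoint projection of $g$ is $G_I\tilde\phi_I$, with $F_I,G_I\in\mathbf C^n$. The functions $\nu(I)F_I$ and $\overline{\nu(I)}G_I$ are additive. The class contributes to (10) the sum, over its children $J$, of $\nu(J)\langle\alpha(F_J-F_I),G_J-G_I\rangle$. We must therefore bound
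$$\Sigma=\sum_I\ \sum_{J\text{ child of }I}\mu(J)\,|F_J-F_I|\,|G_J-G_I|.$$
Put
$$X(I)=\sum_{\ell\subset I}\mu(\ell)|F_\ell|,\qquad x_I=X(I)/\mu(I)\ge|F_I|,$$
and define $Y(I)$ and $y_I$ from $G$ in the same way.

*Stopping nodes.* The root is a stopping node. The *exits* of a stopping node $S$ are the maximal $J\subset S$ with $x_J>4x_S$ or $y_J>4y_S$. They are the next stopping nodes. The *region* of $S$ consists of the nodes in $S$ which lie in no exit.

Let $\lambda_S$ be the sum of $\mu(\ell)$ over the leaves of this region. The exits have total $\mu$ at most $\mu(S)/2$. The triangle inequality for $\nu$ then gives
$$\mu(S)\le2\lambda_S,\qquad\sum_{\text{exits}}\mu(J)\le\lambda_S.$$
For a node $I$ which is not a leaf, put $\gamma_I=\sum_J\mu(J)-\mu(I)\ge0$, the sum being over its children. By telescoping, the sum of the $\gamma_I$ over the region is at most $\lambda_S$.

*Estimate within a region.* Put $b=4x_S$, so that $|F_I|\le b$ in the region. Fix a node $I$ of the region which is not a leaf. Write $\sum'$ for sums over its children in the region, and $\sum''$ for sums over its children which are exits. Put
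$$d_J=F_J-F_I,\qquad\sigma_I={\sum}'\mu(J)|d_J|^2,\qquad\omega=\overline{\nu(I)}/\mu(I).$$
Summing over all children, we have $\sum\nu(J)d_J=0$ and $\sum|\mu(J)-\omega\nu(J)|^2/\mu(J)=2\gamma_I$. Hence
$$\Big|{\sum}'\mu(J)d_J\Big|\le(2\gamma_I\sigma_I)^{1/2}+{\sum}''\mu(J)(x_J+b).$$
We expand $|F_I+d_J|^2$ and use $2b(2\gamma_I\sigma_I)^{1/2}\le\sigma_I/2+4b^2\gamma_I$. This gives
$${\sum}'\mu(J)|F_J|^2-\mu(I)|F_I|^2\ \ge\ \frac{\sigma_I}2-4b^2\gamma_I-{\sum}''\mu(J)(2bx_J+3b^2).$$

Over the region, the left sides telescope to at most $b^2\lambda_S$. Also $\sum_{\text{exits}}\mu(J)x_J\le\mu(S)x_S\le b\lambda_S/2$. It follows that
$$\sum\sigma_I\le18b^2\lambda_S=288\,x_S^2\lambda_S.$$
The same argument applies to $G$, with $\bar\nu$ in place of $\nu$. The terms of $\Sigma$ for which $I$ and $J$ both lie in the region thus add up to at most $288\,x_Sy_S\lambda_S$.

The terms for which $J$ is an exit add up to at most
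$$\sum_{\text{exits}}\mu(J)(x_J+4x_S)(y_J+4y_S)\le2\sum_{\text{exits}}\lambda_Jx_Jy_J+32\,x_Sy_S\lambda_S.$$
The regions partition the tree, so
$$\Sigma\le322\sum_S\lambda_Sx_Sy_S\le322\sum_\ell\mu(\ell)\max_{I\supset\ell}x_Iy_I.$$

*Maximal inequality.* We have
$$x_Iy_I\le K^2\,\frac{X(I)}{\tilde\rho(I)}\,\frac{Y(I)}{\rho(I)},\qquad\mu(\ell)\le\sqrt{\rho(\ell)\tilde\rho(\ell)}.$$
Moreover $X(\ell)^2\le\tilde\rho(\ell)\|\hat f|_\ell\|^2$ and $Y(\ell)^2\le\rho(\ell)\|\hat g|_\ell\|^2$. Apply the Cauchy–Schwarz inequality, then Doob's $L^2$ maximal inequality for the measures $\tilde\rho$ and $\rho$. We obtain $\Sigma\le1288K^2\|\hat f\|\|\hat g\|$, with norms taken on the root class. Integration over the root classes proves (10). ∎

### Appendix 4

**Proof of theorem 3**

*A model in the Hardy space.* Fix $1<K_1<K$, and let $\Lambda_1$ be the corresponding value of $\Lambda$. For $\kappa\in[\Lambda_1^{-2},\Lambda_1^2]$ and small $\eta>0$, put
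$$a_i=1-\eta^i,\qquad b_i=1-\kappa\eta^i\qquad(1\le i\le r).$$
In the Hardy space $H^2$ of the disc, let $k_a=(1-az)^{-1}$ be the reproducing kernel at $a$. Define
$$U=\mathrm{span}(k_{a_i}),\qquad\tilde U=\mathrm{span}(k_{b_i}),\qquad\psi(z)=\prod_{i=1}^r\frac{z-b_i}{1-a_iz}.$$
Since $k_a=1+azk_a$,
$$U\subset\mathbf C\oplus zU,\qquad\tilde U\subset\mathbf C\oplus z\tilde U,\qquad\psi\in\mathbf C\oplus zU,\qquad\psi\perp\tilde U.\tag{13}$$

The normalized kernels at $a$ and $b$ have inner product $\sqrt{(1-a^2)(1-b^2)}/(1-ab)$. As $\eta\to0$, kernels with different indices $i$ become orthogonal. All the cosines between $U$ and $\tilde U$ tend, uniformly in $\kappa$, to $2\sqrt\kappa/(1+\kappa)\ge1/K_1$. For small $\eta$ they therefore exceed $1/K$.

On the circle,
$$\left|\frac{z-b}{1-az}\right|^2=\frac{(1-b)^2+b|1-z|^2}{(1-a)^2+a|1-z|^2}.$$
Thus $|\psi(1)|=\kappa^r$. As $\eta\to0$, $|\psi|$ stays bounded and tends to 1 at every other point. In particular $\|\psi\|\to1$ and $|\psi(-1)|\to1$.

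Let $p_\pm=N^{-1/2}\sum_{n<N}(\pm z)^n$. By Fejér's theorem,
$$\|p_\pm\psi\|\to|\psi(\pm1)|\qquad(N\to\infty).\tag{14}$$

*The initial transform.* The *label* of the class $\xi+2^j\mathbf Z$ is $2^{-j}\xi$ modulo 1. Classes with the same label are dilates of one another. To define projections satisfying (1), (2) and (4), it suffices to choose spaces $V(I),\tilde V(I)$ measurably for each label. Their cosines must be at least $1/K$, and each space must be contained in the sum of the corresponding spaces of the children.

We start from the orthogonal transform of multiplicity $r$ whose space $V_0$ is spanned by the functions $\phi(rx-k)$. Here $\phi$ is a Meyer scaling function with $\hat\phi\in C_c^\infty$ and a narrow transition band. Call its spaces $V^0(I)$. Unless the label is close to $r/2$, the space $V^0(I)$ is spanned by the $r$ frequencies of $I$ in $2^j[-r/2,r/2)$.

Fix an irrational $\xi_0\in(r,r+1)$ and an integer $m$ with $2^m>2r+1$. Put $L=m+N$. For $\xi$ in a small interval $\Theta$ around $\xi_0$, let
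$$I_n=\xi+2^n\mathbf Z,\qquad J_n=I_{n-1}\setminus I_n.$$
The labels of $I_0,\dots,I_{L+1},J_1,\dots,J_{L+1}$ are the numbers $2^{-n}\xi$ and $2^{-n}\xi+1/2$. By irrationality, we can choose $\Theta$ and the transition band so small that these labels fill disjoint arcs which avoid 0 and the transition band. After translation by $\xi$, the spaces $V^0$ of these classes do not depend on $\xi$.

*Admissible modifications.* Let $Y_n$ be the space of restrictions to $I_n$ of the elements of $V^0(I_0)$. Then $Y_n\subset Y_{n+1}\oplus V^0(J_{n+1})$. Also $Y_n=0$ for $n\ge m$, because $I_m$ misses $[-r/2,r/2)$.

A *chain* is a sequence of $r$-dimensional spaces $X_1,\dots,X_L$ such that
$$Y_n\subset X_n\subset X_{n+1}\oplus V^0(J_{n+1}),\qquad\text{where }X_{L+1}=V^0(I_{L+1}).$$
Replacing the $V^0(I_n)$ by a chain preserves all the required inclusions. Indeed, up to dilation, only $I_0,\dots,I_L$ are modified or have a modified child.

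A chain is chosen from $X_L$ down to $X_1$, each time in a nonempty complex Grassmannian of fixed dimension. The chains therefore form a connected smooth manifold, which contains the initial chain $(V^0(I_n))$.

*Insertion of the model.* The space $U^+=\mathrm{span}(k_{a_i},\,zk_{a_i}k_{b_i})$ has dimension $2r$, contains $U+\tilde U$, and depends smoothly on $\kappa$. Choose unit vectors $e_n\in V^0(J_{m+n+1})$ for $0\le n<N$. Choose also, smoothly in $\kappa$, an isometry $\iota$ on $\mathrm{span}(1,\dots,z^{N-1})\oplus z^NU^+$ such that
$$\iota z^n=e_n,\qquad\iota(z^NU^+)=V^0(I_{L+1})\oplus V^0(J_{L+1}).$$
Put
$$X_{m+n}=\iota(z^nU),\qquad\tilde X_{m+n}=\iota(z^n\tilde U)\qquad(0\le n\le N).$$
Take $X_{m-1}=\tilde X_{m-1}=V^0(J_m)$, and complete both sequences by the same fixed admissible spaces for smaller indices. By (13), $X$ and $\tilde X$ are chains. All their cosines exceed $1/K$, and they coincide when $\kappa=1$.

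We can now join the initial pair of chains to the pair with $\kappa=\Lambda_1^{2}$, or to the pair with $\kappa=\Lambda_1^{-2}$, by a smooth path. We first move two equal chains to the pair with $\kappa=1$, and then vary $\kappa$. Let the position on this path depend smoothly on $\xi$, being initial near the ends of $\Theta$ and final on a subinterval $\Theta'$. Use the two chains as $V(I_n)$ and $\tilde V(I_n)$.

This defines projections of norm at most $K$. Their level 0 spaces form smooth complex vector bundles of rank $r$ over the circle of labels, supported in a bounded set of frequencies. Such bundles are trivial. A smooth orthonormal frame of the first bundle and its dual frame in the second give (3), with Fourier transforms in $C_c^\infty$.

Labels near 0 are unchanged, so $P_jf\to f$ as $j\to+\infty$ for band-limited $f$, and hence for all $f$. The spectrum of $\tilde V_j$ shrinks to a point as $j\to-\infty$, so $P_jf=P_j\tilde E_jf\to0$. This proves (5).

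*Test signals.* For $0\le n<N$, let $\hat f_n$ equal $|\Theta'|^{-1/2}\iota(z^n\psi)$ on the classes $I_0$ with $\xi\in\Theta'$, and vanish elsewhere. By (13), $f_n\in O_{m+n}$. The signals $f_\pm=N^{-1/2}\sum_n(\pm1)^nf_n$ satisfy
$$\|f_\pm\|=\|p_\pm\psi\|,\qquad\sum_j\|Q_jf_\pm\|^2=\|\psi\|^2.$$

Take $K_1$ close to $K$, then $\eta$ small, then $N$ large. By (14), the two values of $\kappa$ give the two inequalities in (a) for $f_+$.

The signals $f_+$ and $f_-$ have the same norm in any adapted inner product, since the $f_n$ are then orthogonal. The ratio of their $L^2$ norms is close to $\kappa^r$, which proves (b).

Finally, we perform the two modifications near two numbers which, together with 1, are rationally independent. Their arcs of labels can be taken disjoint, so one transform has all the stated properties. ∎

### Appendix 5

**Proof of theorem 4**

Start from the Shannon transform, for which $V^0(I)$ is spanned by the frequency of $I$ in $2^j[-1/2,1/2)$. Fix $1<K_1<K$. For each $r\ge1$ take the model of appendix 4 with $\kappa=\Lambda_1^2$. Choose $\eta$ and $N=N_r$ so that the cosines exceed $1/K$ and $\|p_+\psi\|/\|p_-\psi\|\ge\Lambda_1^{2r}/2$. Choose disjoint intervals $\Theta_r\subset(1/2,1)$ with
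$$\sum_r(N_r+2r)|\Theta_r|<\varepsilon.$$

For $\xi\in\Theta_r$, define $I_n$ and $J_n$ as before. Let $e_n$ be a unit vector spanning $V^0(J_{n+2})$, for $0\le n<N+2r$. Let the isometry $\iota$ send $z^n$ to $e_n$ for $n<N$, and $z^NU^+$ onto $\mathrm{span}(e_N,\dots,e_{N+2r-1})$. Put
$$V(I_{n+1})=\iota(z^nU),\qquad\tilde V(I_{n+1})=\iota(z^n\tilde U)\qquad(0\le n\le N),$$
$$V(I_{n+1})=\tilde V(I_{n+1})=\mathrm{span}(e_n,\dots,e_{N+2r-1})\qquad(N<n<N+2r).$$

The modified labels form disjoint intervals $2^{-n}\Theta_r\subset(0,1/2)$. The labels of $I_0$ and of the $J_n$ lie in $(1/2,1)$ and are unchanged. The required inclusions follow from (13) and from the fact that $I_1$ misses $[-1/2,1/2)$. We thus obtain projections of norm at most $K$ satisfying (1), (2) and (4).

For each $r$, the modified labels have total measure at most $|\Theta_r|$, and each uses at most $N_r+2r$ frequencies. The spectra of $V_0$ and $\tilde V_0$ therefore lie in one set of measure less than $1+\varepsilon$. This also shows that $P_jf=P_j\tilde E_jf\to0$ as $j\to-\infty$.

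For each frequency $\zeta$, the label $2^{-j}\zeta$ is modified for only finitely many $j\ge0$. If $f$ is band-limited and $j$ is large, $\|P_jf-f\|^2$ is at most $(1+K)^2$ times the integral of $|\hat f|^2$ over the frequencies whose label at level $j$ is modified. This tends to 0 by dominated convergence, and (5) follows by density.

The test signals of appendix 4, built on $\Theta_r$, show that an adapted inner product would have distortion at least $\Lambda_1^{2r}/2$ for every $r$. Hence none exists. ∎
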